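# Worst-Case Role Savings in Extended Boolean Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extended Boolean matrix decomposition (EBMD) allows roles to contain negative permissions, and it describes some access policies with far fewer roles than ordinary role mining. We ask how many roles it is guaranteed to save. With $m$ users and $n$ permissions, exact reconstruction needs $\min(m,n)$ ordinary roles in the worst case. We prove that with negative permissions the worst case is $m-\Theta(m/\log^2 m)$ whenever $n/m$ tends to a constant strictly between 1 and 2. The upper bound is achieved by a randomized polynomial-time algorithm. The lower bound holds for a random matrix whose zeros have density $\Theta(1/\log m)$. For square matrices, we place the guaranteed saving between $\Omega(m/\log^2 m)$ and $O(m/\log m)$. For every shape, and also for negative role assignments, the worst case is $(1-o(1))\min(m,n)$.

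**Index Terms**—RBAC, constraint-aware role mining, EBMD, lower bounds.

## 1 Introduction

An organization that adopts role-based access control (RBAC) must express its existing user-to-permission assignments through roles, and it prefers to have few of them. Lu, Vaidya, Atluri, and Hong [7] proposed mining *rich roles*, which deny some permissions as well as granting others. A denial overrides any grant. They showed by an example and by experiments that rich roles can give a more concise description of the same assignments.

Fig. 1 shows one source of such savings. The matrix needs three ordinary roles, since no ordinary role can grant two of the assignments $(u_1,p_2)$, $(u_2,p_4)$, and $(u_3,p_1)$. Two rich roles are enough. Users $u_1$ and $u_2$ each have a role of their own, and the unused entries of those roles carry denials that shape the permissions of $u_3$.

$$
\begin{pmatrix}1&1&0&0\\0&0&1&1\\1&0&1&0\end{pmatrix}
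=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}\odot
\begin{pmatrix}1&1&0&-1\\0&-1&1&1\end{pmatrix}
$$

*Fig. 1. The third user needs no role of its own.*

On special inputs the saving is exponential. The $m\times m$ identity matrix needs $m$ ordinary roles but only $2\lceil\log_2m\rceil+1$ rich roles. One role grants everything, and for each bit position and value, one role denies to the users with that bit the permissions with the opposite bit.

It is much less clear what can be promised for *every* input. For square matrices, counting shows that about $0.387m$ rich roles are sometimes necessary, and $m$ are always sufficient. We know of no better earlier bound on either side. In particular, it was conceivable that a better mining algorithm could always eliminate half of the roles.

This paper makes three contributions.

1. We show that some matrices need $(1-o(1))\min(m,n)$ roles under either kind of negative authorization.
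2. We give an algorithm that uses $m-\Omega(m/\log^2m)$ rich roles on every matrix with $n\le(2-\delta)m$, for any fixed $\delta>0$.
3. We prove that this saving has the optimal order when, in addition, $n\ge m+Km/\ln m$ for an absolute constant $K$.

For exactly square matrices, our two bounds on the saving differ by a factor of order $\log m$. All results are asymptotic, and the constants are not optimized.

## 2 Extended Boolean Matrix Decomposition

Let $A\in\{0,1\}^{m\times n}$. Its rows are users and its columns are permissions. We use the following set form of the model in [7].

**Definition 1 (Rich role system).** *A role $i$ consists of a set $U_i$ of rows and two disjoint sets $P_i,N_i$ of columns. These are its holders, its positive permissions, and its negative permissions. A system of roles* realizes *$A$ if the ones of $A$ are exactly*

$$\bigcup_i (U_i\times P_i)\ \setminus\ \bigcup_i (U_i\times N_i).$$

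**Definition 2 (EBMD rank).** *The EBMD rank $\rho(A)$ is the least number of roles in a system that realizes $A$.*

Ordinary roles are those with $N_i=\emptyset$. In the other model of [7], the roles are ordinary and their assignments to users may be negative. By transposition, that model needs exactly $\rho(A^T)$ roles.

Call a zero of $A$ *exposed* if it lies in no set $U_i\times N_i$. The next property is immediate from Definition 1.

**Property 1.** *In a system that realizes $A$, each $U_i\times N_i$ contains only zeros, no $U_i\times P_i$ contains an exposed zero, and every one lies in some $U_i\times P_i$.*

## 3 Problems

The constraint-aware role mining problem (CRM) of [7] takes a role budget $k$ and minimizes the reconstruction error. We study the budget that makes zero error attainable on all inputs.

**Problem 1 (Worst-case CRM).** *Determine $F(m,n)$, the maximum of $\rho(A)$ over all $A\in\{0,1\}^{m\times n}$.*

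One role per row, or one per column, gives $F(m,n)\le\min(m,n)$. There are at most $2^{mk}3^{nk}$ systems of $k$ roles, so

$$F(m,n)\ge \frac{mn}{m+n\log_23}.$$

This is the counting bound mentioned above. The function $F$ is nondecreasing in both arguments, because a system for $A$ restricts to a system for any submatrix.

Throughout, $\lambda=\ln m$, and $m$ is sufficiently large.

## 4 Lower Bound Analysis

**Theorem 1.** *Let $K=2\cdot10^6$ and $m\le n\le2m$. Let the entries of $A$ be independent, each being zero with probability $p=1000/\lambda$. With probability $1-o(1)$,*

$$\rho(A)>\min\left\{m-\frac{Km}{\lambda^2},\ n-\frac{Km}{\lambda}\right\}.$$

Given a system with too few roles, we will select many rows and columns whose zeros are usually exposed. Among them we will find a one that no role can grant. The argument uses the parameters

$$\nu=\left\lceil\frac{3\lambda}{\ln(1/p)}\right\rceil,\quad r=\lceil\lambda^{1/10}\rceil,\quad D=6r\ln\lambda,\quad h=\lceil e^{(\ln\lambda)^2}\rceil .$$

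They satisfy $p\nu=o(1)$, $pD=o(1)$, and $D\ln(1/p)=o(\lambda)$. The number $h$ exceeds every fixed power of $\lambda$, while $h=m^{o(1)}$ and $h^4e^{-r/8}=o(1)$.

### 4.1 Probabilistic Tools

We use Harris's inequality [4]: for increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.

A role system is chosen after $A$ is drawn. The first lemma deals with this dependence.

A *row record* is a string of row indices and punctuation marks, the latter from a fixed finite set. Its *support* is the set of rows in it. Column records are defined likewise. A *test* is a rule, fixed in advance, that assigns to a row record $\sigma$ and a column record $\tau$ an event $E(\sigma,\tau)$ depending only on entries in the product of their supports.

**Lemma 1.** *Fix a test, numbers $d\ge1$ and $q>0$, and an integer $t\ge8d\lambda/q$. With probability $1-o(1)$, the following holds for all row records $\sigma_1,\dots,\sigma_t$ and column records $\tau_1,\dots,\tau_t$ of length at most $d$. If the row supports are pairwise disjoint, the column supports are pairwise disjoint, and every $E(\sigma_a,\tau_b)$ has probability at least $q$, then at least one of these events occurs.*

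**Proof.** There are at most $e^{2d\lambda}$ records of each kind. For any admissible choice, the $t^2$ events are independent. The failure probability is therefore at most $e^{4td\lambda-qt^2}\le e^{-qt^2/2}=o(1)$. □

The second lemma bounds the number of rows or columns that one role can reliably serve. Consider independent bits of two kinds. A *guard bit* is on with probability $1-p$, and a *fire bit* is on with probability $p/2$.

Let $S$ be a set of $\ell\ge1$ items. Each item has its own fire bit and a set of at most $1/(2p)$ guard bits, and these sets may overlap. An item is *live* if all its guard bits are on, and it *fires* if its fire bit is on. For $z\in S$, let $B_z$ be the event that no other item of $S$ is both live and firing.

**Lemma 2.** *(a) Let $\ell\ge2$ and $b_z=\Pr[B_z\mid z\text{ live}]$. Then $1-b_z\ge p/4$ and $\sum_z-\ln(1-b_z)\le8/p$.*

*(b) Let $g$ be any guard bit, and let $b'_z=\Pr[B_z\text{ and }g\text{ off}\mid z\text{ live}]$. Then $\sum_z-\ln(1-b'_z)\le8$.*

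**Proof.** Each item is live with probability at least $1/2$. Fix the guard bits, and suppose that $L$ items are live. The expected number of live items $z$ for which $B_z$ holds is $L(1-p/2)^{L-1}\le2/p$. Hence

$$\sum_zb_z\le4/p,\qquad \sum_zb'_z\le4.$$

We have $-\ln(1-b)\le2b$ for $0\le b\le3/4$. Since $b'_z\le p$, this proves (b).

For (a), reveal the fire bits first. If an item other than $z$ fires, the first such item is live with probability at least $1/2$, even given that $z$ is live. Thus

$$1-b_z\ge\tfrac12\bigl(1-(1-p/2)^{\ell-1}\bigr)\ge\max\left\{\tfrac p4,\ \tfrac14\min(1,p\ell/4)\right\}.$$

If $\ell\ge4/p$, then $b_z\le3/4$, and the sum is at most $2\sum_z b_z\le8/p$. Otherwise it is at most $\ell\ln(16/(p\ell))\le16/(ep)\le8/p$. □

### 4.2 Selecting Columns and Rows

The probability that $A$ has an all-zero $\nu\times\nu$ submatrix is at most $(mnp^\nu)^\nu=o(1)$. Fix an $A$ that has no such submatrix and satisfies the conclusion of Lemma 1 for the two tests in Sections 4.3 and 4.4. Suppose, for a contradiction, that $A$ is realized by $k$ roles with

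$$k\le m-Km/\lambda^2,\qquad k\le n-Km/\lambda. \tag{1}$$

Call a role *narrow* if $|U_i|<\nu$, and *broad* otherwise. By Property 1, every broad role has $|N_i|<\nu$.

Discard the rows that lie in more than $\lambda^4$ narrow roles. Also discard the columns that are negative in more than $\lambda^4$ broad roles. At most $m/\lambda^3$ of each are lost. Restrict all sets to the remaining submatrix, keeping the labels narrow and broad. A broad role is *signed* if its restricted set $N_i$ is nonempty, and *unsigned* otherwise.

Both selections below remove elements one at a time from a current set, with reference to a family of at most $k$ sets. An element is *crowded* if it lies in more than $h^2$ sets that each have at most $h$ current elements. At most $k/h$ crowded elements are ever removed, because each set can count toward at most $h$ such removals.

**Lemma 3.** *There are disjoint column sets $Q,Y$ and a* guard *$g(i)\in N_i\cap Q$ for each signed role, with the following properties.*

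*(a) For $j\in Y$, the set $\Gamma(j)=\{g(i): i\text{ signed},\ j\in N_i\}$ has fewer than $\nu$ elements.*

*(b) No unsigned role has $|P_i\cap Y|=1$.*

*(c) $|Y|\ge k_0+Km/(2\lambda)$, where $k_0$ counts the unsigned roles with $P_i\cap Y\ne\emptyset$.*

*(d) For $j\in Y$, the set $J(j)$ of broad roles with $j\in P_i$ and $|P_i\cap Y|\le h$ has at most $h^2$ elements.*

**Proof.** Let $Q_1$ be the set of columns that are negative in at least $\nu$ broad roles. Since $|N_i|<\nu$, at least $|Q_1|$ signed roles have a negative column in $Q_1$. Choose their guards in $Q_1$, and choose the other guards arbitrarily. Let $Q$ consist of $Q_1$ and all guards. Then $|Q|$ is at most the number of signed roles, and (a) holds for every column outside $Q$.

Start with the columns outside $Q$. Repeatedly remove a column that is the only current positive column of an unsigned role, or that is crowded with respect to the sets $P_i$ of broad roles. Let $Y$ be what remains. It satisfies (b) and (d).

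An unsigned role causes at most one removal of the first kind, after which it has no current positive column. Therefore

$$|Y|\ge n-(k-k_0)-m/\lambda^3-m/h,$$

and (c) follows from (1). □

Given a set $R$ of rows, we call its members *roots*. A role is *small* if it contains between 1 and $r$ roots, and *large* if it contains more than $r$.

**Lemma 4.** *There are a set $R$ of roots and distinct* owners *$o(i)\in U_i\setminus R$ for the small roles, with the following properties.*

*(a) Each root lies in at most $D$ small roles.*

*(b) A nonempty set $U_i$ without roots contains a row that owns no small role.*

*(c) $|R|\ge k_1+Km/(2\lambda^2)$, where $k_1$ counts the large roles.*

*(d) For $u\in R$, the set $I(u)$ of roles with $u\in U_i$ and $|U_i\cap R|\le h$ has at most $h^2$ elements.*

**Proof.** Initially every row is current and has weight 1, and every role is unused. Repeatedly apply the first applicable rule.

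1. If an unused role has exactly one current row, remove that row, make it the role's owner, and mark the role used.
2. If a current row has weight above $\lambda^3$, or is crowded with respect to the sets $U_i$, remove it.
3. If an unused role has between 2 and $r$ current rows, remove a heaviest one, make it the role's owner, and mark the role used. Multiply the weights of the role's other current rows by $1+1/r$.

Let $R$ be the final current set. Every small role has been used, every large role is unused, and (d) holds.

The total current weight never increases. Indeed, in rule 3 the removed weight $w$ exceeds the added weight, which is at most $(r-1)w/r$. So rule 2 removes at most $m/\lambda^3+m/h$ rows. Each other step uses a new role, and (c) follows from (1).

A root that lies in $d$ small roles has weight $(1+1/r)^d\le\lambda^3$. This proves (a).

For (b), if the role was used, take its owner. Otherwise, consider the removal of its last current row. Rule 1 was applicable at that moment, so the row was removed by rule 1. That row therefore owns a role without roots. □

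### 4.3 Certified Zeros

For a row $w$ and a column $j\in Y$, call $(w,j)$ a *certified zero* if

- its entry is zero;
- every narrow role that contains $w$ has a one in $U_i\times\{j\}$; and
- the entry $(w,g)$ is one for every $g\in\Gamma(j)$.

A certified zero of $A$ is exposed. By Property 1, the second condition excludes denial by a narrow role, and the third excludes denial by a broad role.

From now on, probabilities refer to a *fresh* random matrix with the distribution in Theorem 1. All the sets, guards, and owners above are held fixed.

For $u\in R$, let $\Delta(u)$ be the set of owners of the small roles that contain $u$. Each narrow role through $u$ either is small, and so contains a row of $\Delta(u)$, or contains at least $r$ other roots. Consequently, for any column $j$,

$$\Pr[\text{every narrow role through }u\text{ has a one in }(U_i\setminus\{u\})\times\{j\}]\ge1-Dp-\lambda^4p^r=1-o(1). \tag{2}$$

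Let the row record $\sigma(w)$ list $w$ and the sets $U_i$ of the narrow roles that contain it. Let the column record $\tau(j)$ list $j$ and $\Gamma(j)$. We call these *short records*. They have length at most $\lambda^5$, and each row or column occurs in at most $\lambda^5$ of them. The event that $(w,j)$ is a certified zero is specified by $\sigma(w)$ and $\tau(j)$. This is our first test.

**Lemma 5.** *No role has both $|U_i\cap R|>h$ and $|P_i\cap Y|>h$.*

**Proof.** Suppose that one does. A short record shares an index with at most $\lambda^{10}$ short records. We can thus greedily choose $t=\lceil\lambda^8\rceil$ rows of $U_i\cap R$ and $t$ columns of $P_i\cap Y$ whose records have disjoint supports.

By (2) and Lemma 3(a), each of the $t^2$ entries is a certified zero with probability at least $p/2$. Lemma 1, with $d=\lambda^5$ and $q=p/2$, gives a certified zero of $A$ in $U_i\times P_i$. This contradicts Property 1. □

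### 4.4 An Assignment That No Role Grants

Let $u\in R$ and $i\in I(u)$. The *witnesses* of $u$ in role $i$ are the other roots in $U_i$, together with $o(i)$ if the role is small. A root has at most $h^3$ witnesses in all.

For $j\in Y$, let $E(u,j)$ be the event that the entry $(u,j)$ is one and both of the following conditions hold.

- **Row condition.** Each $i\in I(u)$ contains a witness $w$ of $u$ such that $(w,j)$ is a certified zero.
- **Column condition.** For each $i\in J(j)$, either $i$ is signed and the entry $(u,g(i))$ is one, or $(u,j')$ is a certified zero for some $j'\in P_i\cap Y$.

**No event $E(u,j)$ occurs in $A$.** If one did, some role would have $(u,j)\in U_i\times P_i$. By Property 1, the row condition excludes $i\in I(u)$, and the column condition excludes $i\in J(j)$. But a role through $u$ that is outside $I(u)$ has more than $h$ roots. It is therefore broad, and it belongs to $J(j)$ by Lemma 5.

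We now show that many of these events are fairly likely. In the next two lemmas, probabilities are conditional on the entry $(u,j)$ being one. Both proofs use increasing events in fire bits that are on with probability at least $p/2$. Lowering that probability to exactly $p/2$ can only make such events less likely, so Lemma 2 applies.

**Lemma 6.** *At least half of the columns $j\in Y$ have the following property for every $u\in R$. Some event of probability at least $m^{-1/5}$ implies the column condition and depends only on the entries in $\{u\}\times Q$ and in the columns $Y\setminus\{j\}$.*

**Proof.** The guard bits are the entries $(u,g)$ with $g\in Q$. Column $j'\in Y$ is live if the entries at $\Gamma(j')$ are all one. A column $j'\ne j$ fires if $(u,j')$ is zero and every narrow role through $u$ has a one in that column. All these bits are independent, and by (2) each column fires with probability at least $p/2$. If $j'$ is live and fires, then $(u,j')$ is a certified zero.

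Require first that $j$ be live, which has probability at least $1/2$. For each $i\in J(j)$, require further that its guard bit be on, if $i$ is signed, or that some other column of $P_i\cap Y$ be live and fire. Harris's inequality bounds the probability of all these requirements from below by $\frac12e^{-\gamma(j)}$, where

$$\gamma(j)=\sum_{i\in J(j)}-\ln(1-\beta_{ij}).$$

Here $\beta_{ij}$ is the quantity $b'_j$ of Lemma 2(b) for a signed role, and $b_j$ of Lemma 2(a) for an unsigned role, with $S=P_i\cap Y$. Lemma 3(b) ensures that $|S|\ge2$ in the latter case. These quantities do not depend on $u$.

Summing role by role gives $\sum_j\gamma(j)\le8k+8k_0/p$. By Lemma 3(c), the average of $\gamma$ over $Y$ is at most

$$16\lambda/K+8/p\le\lambda/20.$$

So at least half of the columns have $\gamma(j)\le\lambda/10$. □

**Lemma 7.** *At least $|R|/6$ roots $u$ have the following property for every $j\in Y$. Some event of probability at least $m^{-1/5}$ implies the row condition and depends only on the entries outside row $u$ in the columns $\{j\}\cup\Gamma(j)$.*

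**Proof.** *Choosing the rows.* Split $R$ uniformly at random into $R_0$ and $R_1$. A large role is *lopsided* if it has fewer than $r/4$ roots in one of the two classes. By Hoeffding's bound, this has probability at most $2e^{-r/8}$.

A root $u$ is *spoiled* if some lopsided role belongs to $I(u)$, or is narrow and contains a witness of $u$. At most $h^2+h^3\lambda^4\le h^4$ roles are involved, so $u$ is spoiled with probability $o(1)$. Fix a split in which $R_0$ contains at least $|R|/3$ unspoiled roots. Call these roots *targets*.

For a target $u$, every role $i\in I(u)$ with $U_i\cap R_0=\{u\}$ is small. Let $O(u)$ be the set of owners of these roles. Then $O(u)\subseteq\Delta(u)$, and the sets $O(u)$ of different targets are disjoint.

*Defining the event.* Fix a target $u$ and a column $j\in Y$, and put

$$Z=O(u)\cup(R_0\setminus\{u\}).$$

A row $w\in Z$ fires if $(w,j)$ is zero and its entries in $\Gamma(j)$ are all one. This has probability at least $p/2$. For $w\notin Z\cup\{u\}$, the entry $(w,j)$ is a guard bit. All these bits are independent. A row $z\in R_0\setminus\{u\}$ is live if the guard bits of $\Delta(z)\setminus\Delta(u)$ are on.

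We impose the following increasing requirements.

1. Every row of $O(u)$ fires.
2. Every $i\in I(u)$ with $|U_i\cap R_0|\ge2$ contains a row of $R_0\setminus\{u\}$ that is live and fires.
3. Every large narrow role that contains a witness of $u$ has a one in column $j$ at a row of $R_1$.
4. Every narrow role that meets $O(u)$ and avoids $u$ has a one in column $j$ at a row outside $Z$.

These imply the row condition. Narrow roles through $u$ already contain the one at $(u,j)$. So requirements 1 and 4 certify the zeros at $O(u)$.

Now take a row $z$ supplied by requirement 2, and a narrow role that contains $z$ but not $u$. If that role is small, its owner lies in $\Delta(z)\setminus\Delta(u)$ and supplies a one. If it is large, requirement 3 supplies a one. Hence $(z,j)$ is a certified zero as well.

*Requirements 1–3.* Apply Lemma 2(a) to $S=U_i\cap R_0$, giving item $z$ the guard set $\Delta(z)$. Ignoring the bits of $\Delta(u)$ is equivalent to conditioning on $u$ being live. So requirement 2 holds for role $i$ with probability at least $1-b_{iu}$, where $b_{iu}$ is the quantity $b_u$ of that lemma.

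Each small role through $u$ therefore contributes a factor of at least $p/4$, through requirement 1 or 2. There are at most $D$ such roles. For each large role, the sum of $-\ln(1-b_{iu})$ over all targets is at most $8/p$.

Since $u$ is unspoiled, requirement 3 has probability at least $1-h^4p^{r/4}\ge1/2$.

*Requirement 4.* Let $i$ be a narrow role that meets $O(u)$ and avoids $u$, and put $\pi_{iu}=|U_i\setminus Z|$. We claim that $\pi_{iu}\ge1$.

- If the role is large, it is not lopsided, so it contains a row of $R_1$.
- If it is small, its owner is outside $Z$, because the role avoids $u$.
- If it has no root, Lemma 4(b) gives a row outside $Z$.

Requirement 4 holds for this role with probability $1-p^{\pi_{iu}}$.

Fix $i$, and write $d=|U_i\setminus R_0|$ and $a_u=|U_i\cap O(u)|$. For the targets under consideration, $a_u\ge1$ and $\pi_{iu}=d-a_u$. Since the sets $O(u)$ are disjoint, $\sum_ua_u\le d$.

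At most three targets have $a_u\ge d/3$, and each has $p^{\pi_{iu}}\le p$. Any other such target can exist only if $d\ge4$, and together these contribute at most $dp^{2d/3}\le p$. It follows that

$$\sum_u-\ln(1-p^{\pi_{iu}})\le2\sum_up^{\pi_{iu}}\le8p.$$

*Averaging.* By Harris's inequality, all four requirements hold with probability at least $\frac12(p/4)^De^{-\gamma'(u)}$. Here $\gamma'(u)$ adds up the logarithmic terms above for the large roles of $I(u)$ and for requirement 4. It does not depend on $j$, and

$$\sum_u\gamma'(u)\le8k_1/p+8pk.$$

By Lemma 4(c), the average of $\gamma'$ over the targets is at most

$$\frac{24}{p}+\frac{48p\lambda^2}{K}\le\frac{\lambda}{20}.$$

At least half of the targets thus have $\gamma'(u)\le\lambda/10$. Since $(p/4)^D=m^{-o(1)}$, the lemma follows. □

**Proof of Theorem 1.** The events in Lemmas 6 and 7 depend on disjoint sets of entries, because $\Gamma(j)\subseteq Q$ and $Q\cap Y=\emptyset$. So for the rows and columns that those lemmas provide,

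$$\Pr[E(u,j)]\ge(1-p)m^{-2/5}\ge m^{-1/2}.$$

There are $\Omega(m/\lambda^2)$ such rows and at least $\Omega(m/\lambda)$ such columns.

We describe $E(u,j)$ by two *long records*. The row record consists of $\sigma(u)$ and, grouped by $i\in I(u)$, the short records of the witnesses of $u$. The column record consists of $\tau(j)$ and, grouped by $i\in J(j)$, the guard of $i$ if it has one and the short records of $P_i\cap Y$. Both have length at most $h^4$, and they specify the event. This is our second test.

A row is a witness of at most $h^3$ roots. A column of $Y$ is listed for at most $h^3$ columns $j$, and a column is the guard of at most $\lambda^4$ roles. Together with the bounds on short records, this shows that each row or column occurs in at most $h^4$ long records. So a long record shares an index with at most $h^8=m^{o(1)}$ long records.

We can therefore choose $t=\lceil m^{2/3}\rceil$ of the provided rows and $t$ of the provided columns whose long records have disjoint supports. Lemma 1, with $d=h^4$ and $q=m^{-1/2}$, shows that some $E(u,j)$ occurs in $A$. We saw that this is impossible. Hence no system satisfies (1). □

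## 5 Algorithms

We now construct systems whose saving matches Theorem 1 when $n$ is somewhat larger than $m$. There are two constructions, and a zero-sum game determines which one to use.

### 5.1 Users Without a Role of Their Own

The first construction extends Fig. 1. The role of one user can store denials for a single partner across many columns. Alternatively, it can store denials for many users in a single column.

**Lemma 8.** *Let $V=\{v_1,\dots,v_s\}$, $S_1,\dots,S_s$, and $M$ be pairwise disjoint sets of rows. Suppose that each $u\in M$ is assigned a column $j(u)$ with $A_{u,j(u)}=0$. Suppose also that, for each zero $(v_\ell,j)$, either some row of $S_\ell$ is zero in column $j$, or $j=j(u)$ for some $u\in M$. Then $\rho(A)\le m-s+1$.*

**Proof.** Give all rows of $V$ one common role that grants every permission. Give each row $u\notin V$ its own role, granting exactly the ones of $u$. Extend these roles as follows.

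- If $u\in S_\ell$, assign its role also to $v_\ell$. Make it deny the columns in which both $u$ and $v_\ell$ are zero.
- If $u\in M$, assign its role also to every row of $V$ that is zero in column $j(u)$. Make it deny $j(u)$.

A row outside $V$ holds only its own role and is reconstructed correctly. A row of $V$ is granted everything and is denied exactly its zeros. □

### 5.2 Submatrices With Few Zeros

The second construction is a standard random covering argument [1], [10].

**Lemma 9.** *Suppose that every row of a submatrix of $A$ has at most $d$ zeros. Then $\lceil e(d+1)\ln(2mn)\rceil$ ordinary roles realize that submatrix.*

**Proof.** Include each column in a role independently with probability $1/(d+1)$. Assign the role to all rows that are one on the chosen columns. A given one is covered with probability at least $1/(e(d+1))$. The stated number of independent repetitions covers all ones with probability at least $1/2$. □

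### 5.3 The General Case

**Theorem 2.** *For each fixed $\delta\in(0,1)$, there is $c>0$ such that, for all large $m$, every $m\times n$ matrix with $n\le(2-\delta)m$ satisfies*

$$\rho(A)\le m-cm/\lambda^2.$$

*A system of this size can be found in expected polynomial time.*

Put

$$\eta=\frac{\delta}{10},\quad a=\lfloor\eta m\rfloor,\quad b=m-3a,\quad \theta=\frac{\eta}{20\lambda},\quad s=\left\lfloor\frac{\theta a}{3\lambda}\right\rfloor .$$

If $n<b$, one role per column already suffices. Otherwise, let $\bar A$ be the complement of $A$, and consider the following game. The maximizer chooses $x\in[0,1]^m$ with coordinate sum $a$. The minimizer chooses $y\in[0,1]^n$ with coordinate sum $b$. The payoff is $x^T\bar Ay$.

**Algorithm 1. Worst-Case CRM**

**Input:** $A\in\{0,1\}^{m\times n}$ with $b\le n\le(2-\delta)m$.

**Output:** A rich role system that realizes $A$.

1. Compute optimal strategies $x,y$ by linear programming.
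2. If the value of the game is at least $\theta ab$, proceed as follows.
   - Let $T=\{j:(x^T\bar A)_j<\theta a\}$.
   - Place each row $u$ independently in at most one of $S_1,\dots,S_s$, choosing each set with probability $x_u/s$.
   - Take a maximal matching, along zeros, between $T$ and the rows outside these sets. Let $M$ be the set of matched rows, and let $j(u)$ be the column matched to $u$.
   - Choose $s$ further rows as $V$, and apply Lemma 8.
3. Otherwise, proceed as follows.
   - Let $X=\{u:(\bar Ay)_u>\theta b\}$.
   - Form $Y'$ by choosing each column $j$ independently with probability $y_j$.
   - Use one ordinary role for each row of $X$ and one for each column outside $Y'$. Apply Lemma 9 to the remaining submatrix.
4. Repeat the random choices if the result is incorrect or too large.

**Proof of Theorem 2.** In step 2 we have $|T|<b$. Otherwise, the minimizer could select $b$ columns of $T$ and obtain a payoff below $\theta ab$ against $x$.

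For $j\notin T$, the probability that $S_\ell$ has no zero in column $j$ is at most $e^{-\theta a/s}\le m^{-3}$. The expected size of $\bigcup_\ell S_\ell$ is $a$. So with probability at least $1/2-o(1)$, this union has at most $2a$ rows, and every $S_\ell$ has a zero in every column outside $T$.

The matching uses fewer than $b$ rows, which leaves at least $m-2a-b=a\ge s$ choices for $V$. By maximality, no row of $V$ has a zero in an unmatched column of $T$. Lemma 8 therefore applies, and it gives $m-s+1$ roles with $s=\Omega(m/\lambda^2)$.

In step 3, the minimax theorem gives $x'^T\bar Ay<\theta ab$ for every strategy $x'$. Hence $|X|<a$. By Chernoff's bounds [2], with probability $1-o(1)$ we have $|Y'|\ge b-a$, and every row outside $X$ has at most $2\theta m$ zeros in $Y'$. Lemma 9 then uses at most $\eta m$ roles. The total is at most

$$a+(n-b+a)+\eta m\le(1-4\eta)m.$$

In both cases, a round succeeds with constant probability, and its output can be checked in polynomial time. □

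**Corollary 1.** *Let $K$ be as in Theorem 1, and fix $\delta\in(0,1)$.*

*(a) If $m+Km/\ln m\le n\le(2-\delta)m$, then*

$$F(m,n)=m-\Theta(m/\log^2m),$$

*where the implied constants may depend on $\delta$.*

*(b) For square matrices, $\Omega(m/\log^2m)\le m-F(m,m)\le O(m/\log m)$.*

*(c) If $\mu=\min(m,n)$ is sufficiently large, then $F(m,n)\ge\mu-K\mu/\ln\mu$.*

*Parts (b) and (c) also hold for negative role assignments.*

**Proof.** Parts (a) and (b) combine Theorems 1 and 2. Part (c) follows from the square case of Theorem 1 and the monotonicity of $F$. Transposition preserves the shape of a square matrix and the value of $\mu$, which gives the last assertion. □

The density in Theorem 1 matters. In a uniformly random matrix with $n\le2m$, fixed disjoint groups of $\lceil3\log_2m\rceil$ rows all have a zero in every column with high probability. Lemma 8 then saves $\Omega(m/\log m)$ roles. So uniformly random matrices are not the worst inputs in the range of Corollary 1(a).

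## 6 Related Work

Vaidya et al. [12] formulated role mining as the search for a smallest descriptive set of roles. Lu et al. introduced EBMD in [6] and applied it to constraint-aware role mining in [7], where they study the complexity of its subproblems and give heuristics. Uzun et al. [11] give optimization models and a heuristic for role mining with negative assignments. Our bounds concern the optimum itself, so the lower bound limits every algorithm for exact reconstruction in these models. Masoumzadeh et al. [8] compare rule-based models with deny rules according to which policies they can express.

Pourmoradnasseri and Theis [10] study the ordinary Boolean rank of random square matrices. Their bounds include $O(pn\log n)$ for zero probability $p$ with $(\log n)/n\ll p=O(1/\log n)$, which points to the density used in Theorem 1. Their lower bounds use rectangles consisting entirely of ones. They do not carry over to EBMD, where a positive rectangle may contain many denied zeros.

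A difference of two unions of rectangles also defines the second level of the Boolean hierarchy in communication complexity [3], [9]. There the cost is the logarithm of the number of rectangles, which does not distinguish the quantities studied here.

Several of our tools are borrowed. The covering argument in Lemma 9 goes back to Alon [1]. The game with capped weights follows the minimax proof of the hard-core lemma [5]. The weights in Lemma 4 are a standard exponential potential.

## 7 Conclusions

Negative permissions guarantee a saving of order $m/\log^2m$ roles when the number of permissions is at most $(2-\delta)m$. No larger order of saving can be guaranteed once there are at least $m+Km/\ln m$ permissions. For every shape, neither kind of negative authorization reduces the worst-case number of roles by a constant fraction. Any reduction by a constant fraction must therefore rely on structure in the data.

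We have not closed the logarithmic gap for exactly square matrices. We have also not determined the order of the guaranteed saving when there are at least twice as many permissions as users.
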